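# DIMENSION-FREE CONTINUITY OF THE GRADIENT IN TWO-STAGE PROBLEMS WITH CONVEX RECOURSE AND INDEPENDENT RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

Taking the expectation smooths the optimal value of a convex second-stage problem, and the gradient is obtained by averaging Kuhn–Tucker vectors. The classical theorems do not say how much smoothness remains when the number $l$ of random constraints is large.

We answer this question for Lipschitz optimal values and conditionally independent right-hand sides that depend smoothly on the decision. For arbitrary marginal distributions, including discrete ones, we bound the oscillation of the averaged Kuhn–Tucker vectors in terms of the concentration of the marginals. The bound is uniform in $l$ and, in the worst case, sharp up to an absolute constant. For bounded densities of arbitrary shape, the optimal dimension-free modulus of continuity of the gradient has order $t\log(1/t)$, and the optimal Lipschitz constant has order $\log l$.

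## 1. INTRODUCTION

Differentiability of the expected recourse function was proved by Kall [4] for linear problems. Kaňková [5] obtained the gradient for convex second-stage problems with nonlinear right-hand sides. Both results assume absolute continuity and are qualitative. Gradient methods need more, namely a modulus of continuity of the gradient which stays useful for large problems. We determine this modulus when the right-hand sides are independent.

We use the model of [5]. Let $\eta,\xi$ be random vectors with values in $Z_1,Z_2$. Let $X,U$ be convex subsets of Euclidean spaces, with $U$ open. For $z_1\in Z_1$ let $f_0(\cdot,z_1)$ be concave and $f_1(\cdot,z_1),\dots,f_l(\cdot,z_1)$ convex. Given $h=(h_1,\dots,h_l):U\times Z_2\to\mathbb R^l$, put

$$\bar\varphi(z_1,y)=\sup\{f_0(x,z_1):x\in X,\ f_i(x,z_1)\le y_i,\ i=1,\dots,l\},$$
$$Q(u)=\mathsf E\,\bar\varphi(\eta,h(u,\xi)).\tag{1}$$

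Let $Y\subset\mathbb R^l$ be a convex set whose interior contains all values of $h$. We assume that $\bar\varphi$ and $h$ are Borel measurable, that $\bar\varphi$ is finite on $Z_1\times Y$, and that $Q$ is finite.

The function $\bar\varphi(z_1,\cdot)$ is concave, and its supergradients are the Kuhn–Tucker vectors of the second-stage problem [5, Lemmas 1 and 4]. For $h$ differentiable in $u$, let $\Gamma(u)$ be the set of all vectors

$$p=\mathsf E\sum_{i=1}^l v_i\,\nabla_u h_i(u,\xi),\tag{2}$$

where $v$ is a measurable choice of a Kuhn–Tucker vector at $(\eta,h(u,\xi))$. Under the assumptions of [5], $\Gamma(u)=\{\nabla Q(u)\}$.

Our results are expressed by the function

$$\omega_l(\varepsilon,\delta)=\min\{\sqrt\delta,\ \delta\sqrt l\}+\varepsilon\log\bigl(2+\min\{l,1/\varepsilon\}\bigr),\qquad \varepsilon>0,\ 0\le\delta\le1.\tag{3}$$

Consider the simplest case: $\eta$ is constant, $\bar\varphi$ is $L$-Lipschitz and $h=u+\xi$. Suppose that the $\xi_i$ are independent and that $P\{\xi_i\in I\}\le M|I|+\delta$ for every interval $I$. We prove that the worst-case oscillation of $\Gamma$ over a distance $t\le 1/M$ is $L\,\omega_l(Mt,\delta)$, up to an absolute constant.

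For linear recourse, Lipschitz continuity of the gradient was studied, for example, in [10]. The dependence on the dimension has been examined in the theory of randomized smoothing. Duchi, Bartlett and Wainwright [3] give a dimension-free Lipschitz constant for Gaussian noise, and one of order $ML\sqrt l$ for the uniform distribution on a cube. Such estimates compare a density with its translates, so they need regularity of the density. If the densities are only bounded, the elementary argument bounds each diagonal entry of the Hessian by $2ML$ and gives the constant $2MLl$.

If $\bar\varphi(y)=\min\{0,\langle a,y\rangle\}$, increments of the gradient are probabilities that $\langle a,\xi\rangle$ falls into an interval. Our result is therefore a nonlinear counterpart of the concentration function inequalities for sums, see Kolmogorov [6] and Rudelson and Vershynin [11]. The logarithm and the square root in (3) do not occur for sums.

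Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm or the length of an interval, and $\#I$ is the cardinality of $I$.

## 2. SOME AUXILIARY ASSERTIONS

The aim of this section is Lemma 4, an estimate of second differences. We reduce it to distributions on finitely many, irregularly spaced points. Lemmas 1 and 2 provide a substitute for integration by parts for such distributions.

Three ideas are borrowed. The reduction by quantiles follows [6] and [1]. Representing a bilinear form by a heat flow is familiar from Littlewood–Paley theory, see [8]. Lemma 1 b) is a discrete relative of the weighted square function inequality of [2]. No result of these papers is needed.

**Definition 1.** A *path* is a finite set $V$ of at least two consecutive integers, called vertices. The edge $k$ joins the vertices $k$ and $k+1$ and has a length $d_k>0$. A *flow* is a real vector $r$ indexed by the edges and extended by zero to the other integers. We put

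$$(\operatorname{div}r)_k=r_k-r_{k-1},\qquad [r,r']=\sum_k d_kr_kr'_k .$$

The *relaxation* of $r$ is the solution $r(s)$, $s\ge0$, of

$$d_k\dot r_k(s)=w_{k+1}(s)-w_k(s)\ \text{ for every edge }k,\qquad w(s)=\operatorname{div}r(s),\qquad r(0)=r .$$

Summation by parts gives, for every $\phi\in\mathbb R^V$,

$$\sum_{k\in V}(\operatorname{div}r)_k\,\phi_k=-\sum_k r_k(\phi_{k+1}-\phi_k).\tag{4}$$

**Lemma 1.** Relaxations decay exponentially and have the following properties.

a) If $w,w'$ correspond to flows $r,r'$ and $\alpha,\alpha'>0$, then
$$\int_0^\infty\langle w(\alpha s),w'(\alpha's)\rangle\,ds=\frac{[r,r']}{\alpha+\alpha'} .$$

b) Let $\nu$ be a nonnegative measure on $V$. Suppose that $\nu(I)\le\lambda\,\#I$ for every interval $I\subset V$ containing an endpoint of an edge with $r_k\ne0$. Then
$$\sum_{k\in V}\nu_k\int_0^\infty w_k(s)^2ds\le\frac\lambda2\,[r,r].$$

Proof. Define $\mathcal A$ by $[\mathcal Ar,r']=\langle\operatorname{div}r,\operatorname{div}r'\rangle$. It is self-adjoint for $[\cdot,\cdot]$, and positive definite because $\operatorname{div}$ is injective. By (4), $r(s)=e^{-s\mathcal A}r$. The integrand in a) equals $[\mathcal Ae^{-(\alpha+\alpha')s\mathcal A}r,r']$, and a) follows.

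For b), let $r\ne0$ and $W_k=\int_0^\infty w_k^2\,ds$. Write $d_{kj}$ for the length of the edge between neighbours $k\sim j$. We have $\dot w_k=\sum_{j\sim k}(w_j-w_k)/d_{kj}$ and $w_j^2-w_k^2\ge2w_k(w_j-w_k)$. Hence

$$\sum_{j\sim k}\frac{W_j-W_k}{d_{kj}}\ge\int_0^\infty2w_k\dot w_k\,ds=-w_k(0)^2.\tag{5}$$

Let $I$ be a maximal interval of $\{W>\tau\}$. We claim that $I$ contains an endpoint of an edge with $r_k\ne0$. This is clear if $I=V$. Otherwise, some vertex $k$ maximizing $W$ over $I$ has a neighbour with a strictly smaller value and no neighbour with a larger one. At this vertex (5) forces $w_k(0)\ne0$, which proves the claim.

Consequently $\nu\{W>\tau\}\le\lambda\,\#\{W>\tau\}$ for every $\tau>0$. Integrating in $\tau$ and using a), we get $\sum\nu_kW_k\le\lambda\sum W_k=\lambda[r,r]/2$. □

**Lemma 2.** Let $r$ be a flow on $V=\{1,\dots,K\}$ with $d_kr_k^2\le1/K$ for all $k$. Let $-L\le G_1\le\dots\le G_{K-1}\le L$ be random variables, and put $\gamma^2=K^{-1}\sum_k\mathsf EG_k^2$. Then there is a smooth non-random curve of flows $R(s)$, decaying exponentially together with its derivative, such that $R(0)=r$,

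$$K\int_0^\infty|\operatorname{div}R(s)|^2ds\le1,\tag{6}$$

and, for every integer $m\ge1$,

$$\Bigl(\mathsf E\int_0^\infty\Bigl(\sum_kd_k\dot R_k(s)G_k\Bigr)^2ds\Bigr)^{1/2}\le C\,(m\gamma+2^{-m/2}L).\tag{7}$$

The last term may be omitted if $K\le2^m$.

Proof. If $\gamma=0$, a sufficiently accelerated relaxation of $r$ will do. Let $\gamma>0$. We split $r$ into pieces and relax each piece at its own speed.

*Blocks.* Partition the edges into the nonempty sets among

$$\{k\le K/2:\ 2^j\le k<2^{j+1}\},\qquad\{k>K/2:\ 2^j\le K-k<2^{j+1}\},$$

where $0\le j\le j_0=\lfloor\log_2(K/2)\rfloor$. We call them blocks of generation $j$. An initial or final segment of $q$ edges meets blocks of total cardinality at most $2q$. By monotonicity, each set $\{k:G_k^2>\tau\}$ is a disjoint union of at most two such segments. Integration in $\tau$ gives
$$\sum_J\#J\,\max_{k\in J}G_k^2\le2\sum_kG_k^2 .$$
Thus the numbers $b_J=\gamma^2+\mathsf E\max_{k\in J}G_k^2$ satisfy

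$$0<b_J\le2L^2,\qquad\sum_J\#J\cdot b_J\le3K\gamma^2.\tag{8}$$

*A measure on each block.* Let $\bar J$ be the path whose edges form the block $J$. Put $G^J_k=G_k$ for $k\in J$ and $G_k^J=0$ otherwise. For $k\in\bar J$ let $\mu_k=|G^J_k-G^J_{k-1}|$. Monotonicity gives $\sum\mu_k\le4\max_J|G_k|$. By summation by parts and the Schwarz inequality, every non-random $w\in\mathbb R^{\bar J}$ satisfies

$$\mathsf E\Bigl(\sum_{k\in J}(w_{k+1}-w_k)G_k\Bigr)^2\le\sum_{k\in\bar J}\nu_kw_k^2,\tag{9}$$

where $\nu_k=\mathsf E[\mu_k\sum_j\mu_j]$. We have $\nu(\bar J)\le16b_J$. Enlarge $\nu$ so that equality holds.

*Pieces.* For an edge $k\in J$, let $\nu_k^*$ be the maximum of $\nu(I)/\#I$ over the intervals $I\subset\bar J$ containing $k$ or $k+1$. Then $\nu^*_k\ge\bar\nu:=\nu(\bar J)/\#\bar J$.

The union of the intervals with $\nu(I)\ge\lambda\,\#I$ has a subcover in which each vertex is covered at most twice. So this union has at most $2\nu(\bar J)/\lambda$ vertices, and at most $4\nu(\bar J)/\lambda$ edges satisfy $\nu_k^*\ge\lambda$.

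For $a=(J,n)$, $n\ge1$, let $r^a$ be the restriction of $r$ to the edges of $J$ with $2^{n-1}\bar\nu\le\nu^*_k<2^n\bar\nu$. Then $r=\sum r^a$, with finitely many nonzero terms, and

$$[r^a,r^a]\le e_a:=16\cdot2^{-n}\,\#J/K .$$

Moreover, Lemma 1 b) applies to $r^a$ on $\bar J$ with $\lambda_a=16\cdot2^nb_J/\#J$.

*Speeds.* Let $r^a(s)$ be the relaxation of $r^a$ on the path $\bar J$. Put

$$x_a=2^{-n}\,\#J\cdot b_J/K,\qquad S=\sum_ax_a^{1/3},\qquad\alpha_a=Ke_aSx_a^{-1/3},\qquad R(s)=\sum_ar^a(\alpha_as).$$

Different pieces of one block have disjoint supports, so their cross terms vanish by Lemma 1 a). Each vertex belongs to at most two paths $\bar J$. Therefore

$$K\int_0^\infty|\operatorname{div}R|^2ds\le2K\sum_a\frac{e_a}{2\alpha_a}=1,$$

which is (6). By the triangle inequality, (9) and Lemma 1 b), the left-hand side of (7) is at most

$$\sum_a(\alpha_a\lambda_ae_a)^{1/2}=64\sum_a(Sx_a^{2/3})^{1/2}=64\,S^{3/2}.$$

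Summation over $n$ gives $S\le4\sum_J(\#J\cdot b_J/K)^{1/3}$. There are at most $2m$ blocks of generations $j>j_0-m$. By (8) and the Hölder inequality, they contribute at most $(2m)^{2/3}(3\gamma^2)^{1/3}$ to the last sum. The other blocks contribute at most

$$2\sum_{j\le j_0-m}(2^{j+1}L^2/K)^{1/3}\le C(2^{-m}L^2)^{1/3},$$

and there are none if $K\le2^m$. This proves (7). □

In the next two lemmas $\Phi:\mathbb R^l\to\mathbb R$ is convex and $L$-Lipschitz, and $\nabla\Phi(y)$ denotes a fixed subgradient at $y$.

**Lemma 3.** Let $\zeta_1,\dots,\zeta_l$ be independent. Let $\zeta_i$ take the values $a_{i,1}<\dots<a_{i,K_i}$, $K_i\ge2$, with probabilities $p_{i,k}\ge1/(2K_i)$. Put $d_{i,k}=a_{i,k+1}-a_{i,k}$, and let $r_i$ be flows with $d_{i,k}r_{i,k}^2\le1/K_i$. Define

$$\sigma_i=\frac{(\operatorname{div}r_i)_k}{p_{i,k}}\ \text{ on }\{\zeta_i=a_{i,k}\},\qquad H_{ij}=\mathsf E[\Phi(\zeta)\sigma_i\sigma_j].$$

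Then

$$\Bigl(\sum_{i\ne j}H_{ij}^2\Bigr)^{1/2}\le CL\log\bigl(2\min\{l,\max_iK_i\}\bigr).$$

Proof. We may assume $l\ge2$. Let $\zeta^{i,k}$ be $\zeta$ with its $i$-th coordinate replaced by $a_{i,k}$, and put

$$G_{i,k}=\bigl(\Phi(\zeta^{i,k+1})-\Phi(\zeta^{i,k})\bigr)/d_{i,k}.$$

Convexity gives

$$\nabla_i\Phi(\zeta^{i,k})\le G_{i,k}\le\nabla_i\Phi(\zeta^{i,k+1}).\tag{10}$$

So $G_{i,k}$ is nondecreasing in $k$ and bounded by $L$ in absolute value, and

$$\gamma_i^2:=\frac1{K_i}\sum_k\mathsf EG_{i,k}^2\le\frac2{K_i}\sum_k\mathsf E\,\nabla_i\Phi(\zeta^{i,k})^2\le4\,\mathsf E\,\nabla_i\Phi(\zeta)^2 .$$

Hence $\sum\gamma_i^2\le4L^2$.

Apply Lemma 2 to $r_i$ and $G_{i,k}$. Let $\sigma_i(s)$ be defined as $\sigma_i$, with the resulting curve $R_i(s)$ in place of $r_i$. Put $A_i(s)=\sum_kd_{i,k}\dot R_{i,k}(s)G_{i,k}$. By (4), the conditional expectation of $\Phi(\zeta)\dot\sigma_i(s)$ given all $\zeta_j$, $j\ne i$, equals $-A_i(s)$. Thus, for $i\ne j$,

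$$H_{ij}=-\int_0^\infty\frac d{ds}\mathsf E[\Phi(\zeta)\sigma_i(s)\sigma_j(s)]\,ds=(A_i,\sigma_j)+(A_j,\sigma_i),$$

where $(\cdot,\cdot)$ is the scalar product of $L^2(ds\otimes P)$.

For each $s$ the $\sigma_j(s)$ are independent and centred, so they are orthogonal in this space. By (6), $(\sigma_j,\sigma_j)\le2$. The Bessel inequality gives $\sum_j(A_i,\sigma_j)^2\le2(A_i,A_i)$, and therefore

$$\sum_{i\ne j}H_{ij}^2\le8\sum_i(A_i,A_i).$$

Now use (7) with $m=\lceil\log_2\min\{l,\max K_i\}\rceil$. Either all $K_i\le2^m$, or $l2^{-m}\le1$. In both cases $\sum(A_i,A_i)\le Cm^2L^2$. □

**Lemma 4.** Let $(\zeta_i,D_i)$, $i=1,\dots,l$, be independent pairs of random variables with $|D|\le t$, where $t>0$. Let $M>0$, $0\le\delta\le1$, and suppose that $P\{\zeta_i\in I\}\le M|I|+\delta$ for every $i$ and every closed interval $I$. Then

$$\mathsf E[\Phi(\zeta+D)+\Phi(\zeta-D)-2\Phi(\zeta)]\le CLt\,\omega_l(Mt,\delta).\tag{11}$$

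Proof. Put $\varepsilon=Mt$. The left-hand side is at most $2Lt$, so we may assume $\varepsilon,\delta\le1/12$. By independence, the numbers $\theta_i=\operatorname{ess\,sup}|D_i|$ satisfy $\sum\theta_i^2\le t^2$. Put

$$\delta'=\delta+\varepsilon^2,\qquad q_i=\delta'+M\theta_i,\qquad K_i=\lfloor1/(2q_i)\rfloor .$$

Then $2\le K_i\le1/(2\varepsilon^2)$ and $2q_i\le1/K_i\le4q_i$.

*Reduction to a grid.* Let $T_i$ be the quantile function of $\zeta_i$. We may assume that $\zeta_i=T_i((k_i-1+s_i)/K_i)$ and that $D_i$ is a function of $(\zeta_i,s_i')$ bounded by $\theta_i$ in absolute value. Here $k_i$ is uniform on $\{1,\dots,K_i\}$, the variables $s_i,s_i'$ are uniform on $(0,1)$, and all of them are independent.

It suffices to prove (11) conditionally on all $s_i,s_i'$. Then $\zeta_i$ is uniform on the points $a_{i,k}=T_i((k-1+s_i)/K_i)$, and $D_i$ equals a constant $D_{i,k}$ when $k_i=k$. Under the original distribution, $[a_{i,k},a_{i,k+1}]$ has probability at least $1/K_i$. Its length therefore satisfies $Md_{i,k}\ge1/K_i-\delta$, whence

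$$d_{i,k}\ge2\theta_i,\qquad d_{i,k}\ge1/(2MK_i).\tag{12}$$

*The extreme points.* Let $Z_i=\theta_i$ if $k_i\in\{1,K_i\}$, and $Z_i=0$ otherwise. Then $P\{Z_i\ne0\}\le8q_i$. The indices with $M\theta_i>\delta'$ contribute at most $\sum 8q_i\theta_i\le16Mt^2$ to $\mathsf E|Z|$. For the other indices $P\{Z_i\neq0\}\le16\delta'$. By the first and second moments, they contribute at most $t\min\{16\delta'\sqrt l,\,4\sqrt{\delta'}\}$. Since $x\mapsto\min\{\sqrt x,x\sqrt l\}$ is subadditive,

$$\mathsf E|Z|\le Ct\bigl(\min\{\sqrt\delta,\delta\sqrt l\}+\varepsilon\bigr).\tag{13}$$

Replace $D_{i,1}$ and $D_{i,K_i}$ by zero for all $i$. This changes the left-hand side of (11) by at most $2L\,\mathsf E|Z|$.

*Jumps instead of shifts.* For $0\le\tau\le1$ define $\zeta^\pm(\tau)$ as follows. Independently for each $i$, the point $\zeta_i$ jumps to the neighbouring grid point in the direction of $\pm D_i$. The probability of the jump is $\tau|D_i|$ divided by its length, and otherwise the point stays in place. Put $\Psi_\pm(\tau)=\mathsf E\,\Phi(\zeta^\pm(\tau))$. These functions are polynomials, and the Jensen inequality gives

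$$\mathsf E\,\Phi(\zeta\pm D)\le\Psi_\pm(1).$$

With $G_{i,k}$ as in Lemma 3, we obtain from (10)

$$\begin{aligned}\Psi_+'(0)+\Psi_-'(0)&=\sum_i\frac1{K_i}\sum_{1<k<K_i}|D_{i,k}|\,\mathsf E(G_{i,k}-G_{i,k-1})\\&\le\sum_i\frac{\theta_i}{K_i}\mathsf E(G_{i,K_i-1}-G_{i,1})\le\mathsf E\sum_iZ_i|\nabla_i\Phi(\zeta)|\le L\,\mathsf E|Z|.\end{aligned}\tag{14}$$

By (12), jumps have probability at most $1/2$. So $\zeta_i^+(\tau)$ gives mass at least $1/(2K_i)$ to each grid point. This mass equals $1/K_i-\tau(\operatorname{div}\beta_i)_k$, where

$$\beta_{i,k}=\frac{\max\{D_{i,k},0\}-\max\{-D_{i,k+1},0\}}{K_id_{i,k}} .$$

Again by (12), $d_{i,k}\beta_{i,k}^2\le2M\theta_i^2/K_i$. Hence $\beta_i=\sqrt{2M}\,\theta_ir_i$, with flows $r_i$ admissible in Lemma 3. Differentiating the product measure twice gives

$$\Psi_+''(\tau)=2M\sum_{i\ne j}\theta_i\theta_jH_{ij},$$

where $H_{ij}$ is computed for $\zeta^+(\tau)$. The same argument applies to $\Psi_-$. Lemma 3 and $K_i\le1/(2\varepsilon^2)$ now yield

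$$|\Psi_\pm''(\tau)|\le CLMt^2\log\bigl(2+\min\{l,1/\varepsilon\}\bigr).$$

The Taylor formula, (13) and (14) complete the proof. □

## 3. MAIN RESULTS

We return to the problem (1).

**Theorem 1.** Let $L,M,g>0$, $g_1\ge0$ and $0\le\delta\le1$. Suppose that

1) $\bar\varphi(z_1,\cdot)$ is $L$-Lipschitz on $Y$ for every $z_1\in Z_1$,

2) for every $z_2\in Z_2$ the mapping $h(\cdot,z_2)$ is $g$-Lipschitz and differentiable on $U$, and its Jacobian is $g_1$-Lipschitz in the operator norm,

3) the random functions $h_1(\cdot,\xi),\dots,h_l(\cdot,\xi)$ are conditionally independent given $\eta$,

4) $P\{h_i(u,\xi)\in I\mid\eta\}\le M|I|+\delta$ almost surely, for every $u\in U$, every $i$ and every closed interval $I$.

Then, whenever $t>0$, $u,u'\in U$, $|u-u'|\le t$, $p\in\Gamma(u)$ and $p'\in\Gamma(u')$,

$$|p-p'|\le CLg\,\omega_l(Mgt,\delta)+Lg_1t,\tag{15}$$

$$|Q(u')-Q(u)-\langle p,u'-u\rangle|\le CLgt\,\omega_l(Mgt,\delta)+\tfrac12Lg_1t^2.\tag{16}$$

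Proof. For a fixed value of $\eta$ put
$$\Phi(y)=\inf_{y'\in Y}\{-\bar\varphi(\eta,y')+L|y-y'|\}.$$
This is a convex $L$-Lipschitz extension of $-\bar\varphi(\eta,\cdot)$ from $Y$ to $\mathbb R^l$. Let $\zeta=h(u,\xi)$ and $\zeta'=h(u',\xi)$, and let $v,v'$ be the Kuhn–Tucker vectors defining $p,p'$. Since $\zeta,\zeta'\in\operatorname{int}Y$, the vectors $-v,-v'$ are subgradients of $\Phi$ at these points. In particular $|v|,|v'|\le L$, and for every $D$

$$0\le B(D):=\Phi(\zeta+D)-\Phi(\zeta)+\langle v,D\rangle\le\Phi(\zeta+D)+\Phi(\zeta-D)-2\Phi(\zeta).\tag{17}$$

Let $\mathcal J,\mathcal J'$ be the Jacobians of $h(\cdot,\xi)$ at $u,u'$. Then

$$Q(u')-Q(u)-\langle p,u'-u\rangle=-\mathsf EB(\zeta'-\zeta)+\mathsf E\langle v,\ \zeta'-\zeta-\mathcal J(u'-u)\rangle .$$

The last term has absolute value at most $Lg_1t^2/2$. We bound the first by (17) and Lemma 4, applied conditionally on $\eta$ with $|\zeta'-\zeta|\le gt$. This gives (16).

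Next let $e$ be a unit vector and $D=\zeta'-\zeta+t\mathcal Je$. The two subgradient inequalities give

$$\Phi(\zeta+D)\ge\Phi(\zeta')-t\langle v',\mathcal Je\rangle\ge\Phi(\zeta)-\langle v,\zeta'-\zeta\rangle-t\langle v',\mathcal Je\rangle,$$

that is, $t\langle v-v',\mathcal Je\rangle\le B(D)$. The pair $(\zeta_i,D_i)$ depends only on $h_i(\cdot,\xi)$, and $|D|\le2gt$. So Lemma 4 applies again. Since $\omega_l(2\varepsilon,\delta)\le2\omega_l(\varepsilon,\delta)$,

$$\langle p-p',e\rangle=\mathsf E\langle v-v',\mathcal Je\rangle+\mathsf E\langle v',(\mathcal J-\mathcal J')e\rangle\le CLg\,\omega_l(Mgt,\delta)+Lg_1t .$$

This proves (15). □

**Remark.** Assumption 1 holds if $f_0$ is Lipschitz in $x$ and the feasible set is Lipschitz in $y$ for the Hausdorff distance, uniformly in $z_1$ [5, Lemma 2]. Assumption 3 allows any dependence which passes through $\eta$. Random costs, recourse and technology matrices, and common factors of the right-hand sides may all be included in $\eta$.

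**Corollary.** Let assumptions 1–3 hold, and let $t=|u-u'|>0$.

a) If all $h_i(u,\xi)$, $u\in U$, have conditional densities bounded by $M$, then $Q$ is differentiable, its gradient is given by (2), and
$$|\nabla Q(u)-\nabla Q(u')|\le Lt\Bigl[CMg^2\log\Bigl(2+\min\Bigl\{l,\frac1{Mgt}\Bigr\}\Bigr)+g_1\Bigr].$$

b) Let the distributions be arbitrary. Suppose that $\kappa(\tau)\le1$ bounds $P\{h_i(u,\xi)\in I\mid\eta\}$ for all $i$, all $u$ and all closed intervals of length $\tau>0$. Then, for $p\in\Gamma(u)$ and $p'\in\Gamma(u')$,
$$|p-p'|\le CLg\sqrt{\kappa(gt)}+Lg_1t .$$
If $\kappa(\tau)\to0$ as $\tau\to0$, then $Q$ is continuously differentiable and (2) is its gradient.

Proof. For a) take $\delta=0$. For b), cover an interval $I$ by at most $|I|/(gt)+1$ intervals of length $gt$. Assumption 4 then holds with $\delta=\kappa(gt)$ and $M=\delta/(gt)$, and $\omega_l(\delta,\delta)\le C\sqrt\delta$. In both cases differentiability follows from (16). □

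Both terms of (3) are necessary, even for linear recourse.

**Theorem 2.** Let $l\ge1$, $0<t\le1$ and $0\le\delta\le1$. There is a problem satisfying the assumptions of Theorem 1 with $L=M=g=1$ and $g_1=0$, in which $\eta$ is constant, $h=u+\xi$, the $\xi_i$ are identically distributed and the second stage is a linear program, such that

$$|p-p'|\ge c\,\omega_l(t,\delta)$$

for some $u,u'$ with $|u-u'|\le t$ and some $p\in\Gamma(u)$, $p'\in\Gamma(u')$.

Proof. Take $X=U=Y=\mathbb R^l$. If $\Phi$ is convex, $1$-Lipschitz and nonincreasing in each variable, then $\sup\{-\Phi(x):x\le y\}=-\Phi(y)$. For piecewise linear $\Phi$ this problem can be written as a linear program. It suffices to treat the two terms of (3) separately. Put $\mathbf 1=(1,\dots,1)$.

*The first term.* Let $\delta>0$. Let $\xi_i$ be $0$ with probability $\delta$, and otherwise uniform on $[1,2]$. For $S\subset\{1,\dots,l\}$ let $v_S$ be its indicator vector normalized to length one, with $v_\emptyset=0$. Put $\Phi(y)=\max_S\langle-v_S,y\rangle$.

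At $y=\xi$ both $0$ and $v_S$, where $S=\{i:\xi_i=0\}$, are Kuhn–Tucker vectors. Let $N=\#S$. By the Hölder inequality, the corresponding elements of $\Gamma(0)$ differ by at least

$$\frac{\mathsf E\sqrt N}{\sqrt l}\ge\frac{(\mathsf EN)^{3/2}}{\sqrt{l\,\mathsf EN^2}}\ge\frac{\delta\sqrt l}{\sqrt{1+l\delta}}\ge\frac1{\sqrt2}\min\{\sqrt\delta,\delta\sqrt l\}.$$

*The second term.* Suppose first that $\min\{l,1/t\}<4^9$. Take $\Phi(y)=\max\{-y_1,0\}$ and $\xi_i$ uniform on $[-1,0]$. The gradients of $Q$ at $0$ and at $(t,0,\dots,0)$ differ by $t$, which suffices.

Otherwise let $m\ge1$ be the largest integer with $4^{m+8}\le\min\{l,1/t\}$, and put $\varrho=3\cdot2^{-m}/(2\pi)$. On $J_k=[4^{-k},4^{1-k}]$, $k=1,\dots,m$, define

$$\vartheta(y)=2^k(y-4^{-k})/\varrho,\qquad\chi(y)=2^k\varrho^2(1-\cos\vartheta(y)),$$

and put $\chi=0$ elsewhere. The phase $\vartheta$ runs through $2^{m-k}$ full periods on $J_k$, so $\chi\in C^1$. On $J_k$ we have $\chi'=4^k\varrho\sin\vartheta$ and $|\chi''|\le8^k$.

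Let $\psi\in C^1$ vanish on $[1,\infty)$, with $\psi''=8^k$ on $J_k$ and $\psi''=0$ elsewhere. Both functions $\psi\pm\chi$ are convex and nonincreasing, and $|\psi'\pm\chi'|\le7\cdot2^k$ on $J_k$.

The set $S_k=\{y\in J_k:\sin\vartheta(y)\ge1/2\}$ has measure $4^{-k}$. Let the $\xi_i$ be independent, with density $1$ on the union of the $S_k$ and a subinterval of $[2,3]$ of the required length. Put

$$F(y)=\sum_i\chi(y_i)-l\,\mathsf E\chi(\xi_1),\qquad\Phi_0(y)=\sum_i\psi(y_i)+|F(y)|.$$

The function $\Phi_0$ is nonnegative. It is the maximum of two convex nonincreasing functions, so it is convex and nonincreasing.

Let $N=\sum_k4^k\,\#\{i:\xi_i\in S_k\}$. Then

$$\mathsf EN=lm,\qquad\operatorname{Var}N\le\tfrac43\,l\,4^m,\qquad\mathsf EF(\xi)^2\le4lm\varrho^4 .$$

By the Chebyshev inequality, the event

$$\mathcal G=\{|N-lm|\le lm/2,\ \ |F(\xi)|\le4\varrho^2\sqrt{lm}\}$$

has probability at least $1/2$.

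Put $\tau=40\varrho/\sqrt{lm}$. Since $l\ge4^{m+8}$, we have $\tau\le\varrho2^{-m}/4$. A shift by at most $\tau$ therefore keeps each point of $S_k$ in $J_k$, with $\sin\vartheta\ge1/4$. Hence on $\mathcal G$

$$\frac d{ds}F(\xi+s\mathbf 1)\ge\frac{\varrho N}4\ge\frac{\varrho lm}8\qquad\text{for }|s|\le\tau .$$

It follows that $F(\xi+\tau\mathbf 1)>0>F(\xi-\tau\mathbf 1)$. Thus on $\mathcal G$ the function $\Phi_0$ is differentiable at $\xi\pm\tau\mathbf 1$, with gradients of length at most $7\sqrt N\le L_0:=9\sqrt{lm}$. Since $\psi'$ is nondecreasing,

$$\langle\nabla\Phi_0(\xi+\tau\mathbf 1)-\nabla\Phi_0(\xi-\tau\mathbf 1),\mathbf 1\rangle\ge\varrho lm/4\quad\text{on }\mathcal G.\tag{18}$$

Define $\Phi(y)=\inf_z\{\Phi_0(y-z)/L_0+|z|\}$. This function is convex, nonincreasing and $1$-Lipschitz. On $\mathcal G$, it lies between $\Phi_0/L_0$ and the tangent planes of $\Phi_0/L_0$ at $\xi\pm\tau\mathbf 1$, so it has the same gradients at these points. Outside $\mathcal G$, the analogue for $\Phi$ of the left-hand side of (18) is nonnegative by convexity. Hence $Q(u)=-\mathsf E\,\Phi(u+\xi)$ satisfies

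$$|\nabla Q(\tau\mathbf 1)-\nabla Q(-\tau\mathbf 1)|\ge\frac{\varrho lm}{8\sqrt l\,L_0}=\frac{\varrho\sqrt m}{72}.$$

The two points are at distance $t_0=80\varrho/\sqrt m$, and $t_0\ge4^{-m}\ge t$. Divide the segment between them into $\lceil t_0/t\rceil$ equal parts. On one part the gradient changes by at least $cmt$, and $m\ge c\log(2+\min\{l,1/t\})$.

Finally, $\Phi$ is an increasing limit of maxima of finitely many of its supporting affine functions. The corresponding functions $Q$ are concave and differentiable and converge pointwise, so their gradients converge [9, Theorem 25.7]. A piecewise linear $\Phi$ therefore gives the same estimate with a smaller $c$. □

**Remark.** Independence cannot be replaced by a bound on the density of each component given the others. Let $\xi$ be centred Gaussian with covariance $(I+\mathbf 1\mathbf 1^T)^{-1}$. These conditional densities are smaller than $1$, and $\sum\xi_i$ has variance $l/(l+1)$. For $h=u+\xi$ and $\bar\varphi(y)=\min\{0,\sum y_i\}/\sqrt l$, the gradients at $\pm\mathbf 1/l$ differ by more than $1/2$, although these points are only $2/\sqrt l$ apart.

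Lemma 3 also controls all cross effects between the constraints at once.

**Theorem 3.** Let the assumptions of Theorem 1 hold with $h=u+\xi$ and $\delta=0$. Then, almost everywhere on $U$,

$$\Bigl|\frac{\partial^2Q}{\partial u_i^2}\Bigr|\le2ML,\qquad\sum_{i\ne j}\Bigl(\frac{\partial^2Q}{\partial u_i\partial u_j}\Bigr)^2\le C\bigl(ML\log2l\bigr)^2 .$$

Proof. By the Corollary, $\nabla Q$ is Lipschitz. The Hessians of the mollifications of $Q$ therefore converge almost everywhere to its Hessian. Thus we may mollify the extension $\Phi$ from the proof of Theorem 1, so that its second derivatives are bounded and continuous. By the triangle inequality we may also fix $\eta$. It remains to estimate $\mathsf E\,\partial_i\partial_j\Phi(\zeta)$ for $\zeta=u+\xi$.

For $i=j$, use that the nonnegative function $\partial_i^2\Phi$ has integral at most $2L$ along each line parallel to the $i$-th axis.

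For $i\ne j$, apply Lemma 3 to the uniform distributions on the quantiles $a_{i,k}=T_i((k-\frac12)/K)$, $k=1,\dots,K$, of $\zeta_i$. Since $d_{i,k}\ge1/(MK)$, the flows $r_{i,k}=1/(\sqrt M\,Kd_{i,k})$ are admissible. By (4), $MH_{ij}$ is the integral of $\partial_i\partial_j\Phi$ with respect to a product measure. Its $i$-th and $j$-th factors spread mass $1/K$ uniformly over each gap, and its other factors are uniform on the grids. As $K\to\infty$, every factor converges weakly to the corresponding marginal of $\zeta$. Hence $MH_{ij}\to\mathsf E\,\partial_i\partial_j\Phi(\zeta)$, and Lemma 3 gives the assertion. □

## 4. CONCLUSION

For Lipschitz convex recourse with smooth, conditionally independent right-hand sides, the differentiability theorem of [5] has a quantitative form which is uniform in the number of constraints. The form is sharp up to an absolute constant, and it needs no regularity of the marginal distributions. For discrete distributions it bounds the kinks that remain.

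For bounded densities and fixed $L,M,g,g_1$, the Lipschitz constant of the gradient grows at most like $\log l$. This is the constant which enters the complexity of accelerated stochastic gradient methods for concave $Q$ [7]. We have not tried to optimize the absolute constants, and we leave open which forms of weak dependence admit a similar estimate.
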